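# On the Limit and the Rate of Convergence of the Primal-Dual Central Path for Analytic Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted central paths of a convex program with analytic data, an interior feasible solution and a nonempty bounded optimal set. Without assuming strict complementarity, we characterize the limit of the dual path for nonlinear constraints, a case left open by Monteiro and Zhou. Every slack that tends to zero is shown to have exact order $t^{1/q}$ in the barrier parameter $t$, where $q$ is one or an even integer. For the primal path we obtain a rate of convergence which is best possible in terms of two integer invariants. For polynomial data of degree at most $\delta$ ($\delta$ even) in $n$ variables, the primal-dual path is within $O(t^{1/\delta^n})$ of its limit, and this exponent cannot be improved.

## 1 Introduction

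The aim of this work is to identify the limit of the primal-dual weighted central path of an analytic convex program and to determine how fast this limit is approached. The program is

$$(\mathcal P)\qquad \inf\{f(x)\mid Ax=b,\ g(x)\le 0\},$$

where $A\in\mathbf R^{m\times n}$, $g=(g_1,\dots,g_p)^T$, and $f,g_1,\dots,g_p$ are convex on $\mathbf R^n$. Let $P^0\equiv\{x\mid Ax=b,\ g(x)<0\}$. For $w\in\mathbf R^p_{++}$, the $w$-central path consists of the solutions $x(t)$, $t>0$, of

$$(\mathcal P(t))\qquad \inf\Big\{f(x)-t\sum_{j=1}^p w_j\log|g_j(x)|\ \Big|\ x\in P^0\Big\}.$$

The corresponding multipliers $(y(t),s(t))$ form the dual $w$-central path.

Suppose that the data are analytic, $A$ has full row rank, $P^0\neq\emptyset$, and the optimal set is nonempty and bounded. Monteiro and Zhou [12, Theorem 5.1] proved that $x(t)$ then converges to the $w$-center of the optimal set as $t\to0$. They proved the dual counterpart for affine constraints [12, Theorem 5.2] and left the characterization of the dual limit for nonlinear constraints open.

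The primal theorem was extended to larger classes of functions or penalties by McCormick and Witzgall [9], Cominetti [4] and Champion [3]. The dual limit is known to be a center under additional conditions, such as strict complementarity; see McLinden [10], Wright and Orban [18], and [9]. For analytic data, Graña Drummond and Peterzil [7] proved that the primal-dual limit exists. For linear semidefinite programs, the limit was studied by Halická, de Klerk and Roos [8] and by Sporre and Forsgren [15]. Da Cruz Neto, Ferreira and Monteiro [5] determined it for a degenerate class which includes some quadratically constrained programs.

Concerning rates, Basu and Mohammad-Nezhad [1] obtained effective Hölder bounds for general polynomial problems by real algebraic methods. For systems of convex polynomials of degree at most $\delta$, the preprint [6] improves the error bound exponent of Borwein, Li and Yao [2] to the optimal value $1/\delta^n$. This bounds the distance from $x(t)$ to the optimal set, and so gives the primal rate $O(t^{1/\delta^n})$ when the optimal solution is unique. In general, however, the path may approach its limit more slowly than it approaches the optimal set (Example 5.1).

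Under the hypotheses of [12], we obtain the following results.

1. Each constraint that is active on the whole optimal set satisfies $|g_j(x(t))|\sim c_jt^{1/q_j}$ with $c_j>0$. The integer $q_j$ is one or even, and it does not depend on $w$ (Theorem 4.1).
2. The dual limit is the unique maximizer, over the dual optimal set, of the usual weighted logarithmic function plus an explicit concave term (Theorem 4.2). This answers the question of [12]. We also determine exactly when the limit is the $w$-center for every $w$ (Theorem 4.3).
3. The primal path converges at an explicit rate, which is sharp in terms of two integer invariants (Theorem 5.1). For polynomial data we find the exact worst-case exponent of the primal-dual path (Theorem 5.2).

Our main tool is a convex polynomial model of $(\mathcal P)$, and three earlier ideas enter its construction and use. Schulz [14] showed that a single convex function of finite type has a weighted homogeneous principal part. Successive reduction of a degenerate convex system underlies the error bounds of Wang and Pang [17]. Rescaling a central path by fractional powers of $t$ is used in [5, 11, 16]. Here we find one scaling that suits the objective and all the constraints simultaneously, whatever the degeneracy.

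Section 2 gives the assumptions and the known facts that we need. The model is constructed in Section 3. Section 4 treats the limit of the path, and Section 5 treats rates of convergence.

We write $\operatorname{opt}(\cdot)$ and $\operatorname{val}(\cdot)$ for the optimal set and the value of a program, and $s_N$ for the subvector of $s$ indexed by $N$. We set $-\log a=+\infty$ for $a\le0$. Asymptotic statements in $t$ refer to $t\to0^+$, with the problem and $w$ fixed.

## 2 Notation and Assumptions

This section fixes the setting and collects some known facts. The following assumptions are in force throughout.

**Assumptions:**

(A1) $\operatorname{rank}(A)=m<n$;

(A2) $P^0\ne\emptyset$, and $\operatorname{opt}(\mathcal P)$ is nonempty and bounded;

(A3) $f,g_1,\dots,g_p$ are convex and analytic on $\mathbf R^n$.

Apart from excluding the trivial case $m=n$, these are equivalent to the assumptions of [12, Section 5]; see Section 2 and Theorems 3.1 and 4.1 there.

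Let $(\mathcal D)$ be the Lagrangean dual of $(\mathcal P)$, and put $g_0\equiv f-\operatorname{val}(\mathcal P)$. Define

$$\begin{aligned}
B&\equiv\{j\mid g_j(x)<0\text{ for some }x\in\operatorname{opt}(\mathcal P)\},\\
N&\equiv\{j\mid s_j>0\text{ for some }(y,s)\in\operatorname{opt}(\mathcal D)\},\\
J&\equiv\{1,\dots,p\}\setminus B,\qquad T\equiv J\setminus N,\qquad I\equiv J\cup\{0\}.
\end{aligned}$$

Strict complementarity means that $T=\emptyset$. The next result is contained in [12, Theorem 3.1, Proposition 4.2, relation (25) and Lemmas 5.1–5.3].

**Proposition 2.1** *Let $w\in\mathbf R^p_{++}$.*

*(a) Each problem $(\mathcal P(t))$ has a unique solution $x(t)$, and the dual path is determined by*

$$s_j(t)=\frac{tw_j}{|g_j(x(t))|},\qquad A^Ty(t)=\nabla f(x(t))+\nabla g(x(t))s(t).\tag{1}$$

*(b) The set $\operatorname{opt}(\mathcal D)$ is nonempty and bounded. It is the set of KKT multipliers at any optimal solution of $(\mathcal P)$.*

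*(c) The set $O_B\equiv\{x\in\operatorname{opt}(\mathcal P)\mid g_B(x)<0\}$ is nonempty, and $\sum_{j\in B}w_j\log|g_j(x)|$ has a unique maximizer $x^w$ on it, called the $w$-center of $\operatorname{opt}(\mathcal P)$.*

The *order* of an analytic function $h$ along $d$ is the order of vanishing of $\lambda\mapsto h(\lambda d)$ at $\lambda=0$. It is $\infty$ if this function vanishes identically. Both parts of the next lemma are known; see [12] and [14].

**Lemma 2.1** *(a) If a convex analytic function $h$ on $\mathbf R^n$ is constant on a segment $[x,x+d]$, then $h(x'+\lambda d)=h(x')$ for all $x'$ and $\lambda$.*

*(b) Let $h$ be convex and analytic near $0$, with $h(0)=0$ and $\nabla h(0)=0$. Then its order $\nu(d)$ along $d$ lies in $\{2,4,\dots,\infty\}$, and $\{d\mid\nu(d)>a\}$ is a subspace for every $a\in\mathbf R$.*

**Proof.** In (a), $h$ is constant on the line containing the segment, and [13, Corollary 8.6.1] applies. In (b), finite orders are even because $h\ge0$. The last claim follows from $0\le 2h(\lambda(d+e))\le h(2\lambda d)+h(2\lambda e)$. ∎

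Let $V\equiv\ker A$, and let $U\subseteq V$ be the subspace parallel to the affine hull of $\operatorname{opt}(\mathcal P)$. Each $g_j$ with $j\in I$ vanishes on $\operatorname{opt}(\mathcal P)$, so Lemma 2.1(a) gives

$$g_j(x+u)=g_j(x),\qquad\forall x\in\mathbf R^n,\ u\in U,\ j\in I.\tag{2}$$

Fix $\bar x\in O_B$. For $j\in I$ and $d\in V$, write

$$g_j(\bar x+d)=\ell_j(d)+h_j(d),\qquad \ell_j(d)\equiv\nabla g_j(\bar x)^Td.$$

By (2), $\ell_j$ and $h_j$ do not depend on the choice of $\bar x$. Lemma 2.1(b) applies to $h_j$, whose order along $d$ we denote by $\nu_j(d)$.

By (A1), a KKT multiplier $(y,s)$ is determined by $s$. We therefore identify $\operatorname{opt}(\mathcal D)$ with

$$S\equiv\Big\{s\in\mathbf R^p_+\ \Big|\ s_B=0,\ \ \ell_0+\sum_{j\in J}s_j\ell_j=0\text{ on }V\Big\}.\tag{3}$$

Let $S^0\equiv\{s\in S\mid s_N>0\}$. The $w$-center of $S$ is the maximizer of $\sum_{j\in N}w_j\log s_j$ over $S^0$.

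## 3 A Polynomial Model of the Problem

In this section we associate with $(\mathcal P)$ integers $q_j$, a family of scalings and a convex polynomial program. None of these depends on $w$.

Define polyhedral cones by

$$\begin{aligned}
C_1&\equiv\{d\in V\mid \ell_j(d)\le0\text{ for all }j\in I\},\\
C_r&\equiv\{d\in C_1\mid q_j\nu_j(d)>r\text{ for all }j\in I\text{ with }q_j<r\},\qquad r=2,3,\dots,
\end{aligned}$$

where $q_j$ is the least $r\ge1$ such that $\ell_j$ vanishes on $C_r$, and $q_j=\infty$ if there is none. The definition is recursive: the cones $C_1,\dots,C_{r-1}$ determine which $q_j$ are smaller than $r$, together with their values.

The inequality $q_j\nu_j(d)>r$ is automatic when $q_j\ge r$. Hence $C_r=C_1\cap W_r$, where

$$W_r\equiv\{d\in V\mid q_j\nu_j(d)>r\text{ for all }j\in I\}.$$

By Lemma 2.1(b), the $W_r$ form a decreasing sequence of subspaces. Put $V_0\equiv V$ and $V_r\equiv\operatorname{span}C_r\subseteq W_r$ for $r\ge1$. We call $r\ge1$ a *level* if $V_r\ne V_{r-1}$.

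For each $r\ge0$ we can choose $d^r\in V_r$, with $d^r\in C_r$ when $r\ge1$, such that

$$\ell_j(d^r)<0\quad\text{for all }j\in J\text{ with }q_j>r.\tag{4}$$

For $r\ge1$, add one suitable vector of $C_r$ for each such $j$. For $r=0$, take $d^0=x^0-\bar x$ with $x^0\in P^0$ and use $\ell_j(d^0)\le g_j(x^0)$.

**Lemma 3.1** *The following statements hold:*

*(a) $q_0=1$, and an index $j\in J$ has $q_j=1$ if and only if $j\in N$;*

*(b) every $q_j$ is finite, and $V_r=U$ for all large $r$;*

*(c) $q_j$ is a level for every $j\in J$, and every level $r\ge2$ equals $q_j\nu_j(d)$ for some $j\in I$ and $d\in V$. In particular, $q_j$ is even for $j\in T$.*

**Proof.** (a) Evaluate the identity in (3) at $d\in C_1$. All its terms are nonpositive, so all vanish. Thus $q_0=1$, and $q_j=1$ for $j\in N$.

Conversely, let $i\in J$ and $q_i=1$. Farkas' lemma gives $\ell_i+\sum_{j\in I}\mu_j\ell_j=0$ on $V$ for some $\mu\ge0$. Add this to the identity satisfied by an element of $S$ and divide by $1+\mu_0$. The result is an element of $S$ with positive $i$-th component, so $i\in N$.

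(b) The subspaces $W_r$ stabilize, so there is $r_0$ with $C_r=C_{r_0}$ for $r\ge r_0$. If $d\in C_{r_0}$ and $q_j<\infty$, then $\ell_j(d)=0$ and $\nu_j(d)=\infty$. Consequently $g_j(\bar x+\lambda d)=0$ for all $\lambda$. This applies in particular to $j=0$.

By (4), the point $\bar x+\epsilon d^{r_0}$ is then optimal for small $\epsilon>0$, and it strictly satisfies every constraint with $q_j=\infty$. Since $J\cap B=\emptyset$, there is no such constraint. It follows that, for every $d\in C_{r_0}$, the point $\bar x+\epsilon d$ is optimal for small $\epsilon$. Thus $C_{r_0}\subseteq U$. The reverse inclusion follows from (2).

(c) If $j\in J$ and $r=q_j$, then $\ell_j$ vanishes on $V_r$ but not at $d^{r-1}\in V_{r-1}$. So $r$ is a level. If $r\ge2$ is a level, choose $d\in C_{r-1}\setminus C_r$. Then $d\in W_{r-1}\setminus W_r$, and hence $r-1<q_j\nu_j(d)\le r$ for some $j$. ∎

Let $E_r\equiv V_{r-1}\cap V_r^\perp$ and $E\equiv V\cap U^\perp$. Then $E$ is the orthogonal sum of the $E_r$, and $E_r\neq\{0\}$ exactly when $r$ is a level. Denote the component of $z\in E$ in $E_r$ by $z_r$, and define

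$$\Lambda_tz\equiv\sum_r t^{1/r}z_r,\qquad t>0.$$

Sums over $r$ always run over the levels. Let $Q$ be the largest level and $\rho$ the least common multiple of the levels, with $Q=\rho=1$ if there is no level. Each $q_j$ divides $\rho$.

We can now state the main result of this section.

**Theorem 3.1** *For each $j\in I$ there is an analytic function $\hat G_j$ on $\mathbf R\times E$ such that*

$$\hat G_j(t^{1/\rho},z)=t^{-1/q_j}g_j(\bar x+\Lambda_tz),\qquad\forall t>0,\ z\in E.\tag{5}$$

*The functions $G_j\equiv\hat G_j(0,\cdot)$ have the following properties:*

*(a) $G_j(z)=\ell_j(z_{q_j})+H_j(z)$, where $H_j$ is a nonnegative convex polynomial with $H_j(0)=0$, and $G_j(\Lambda_tz)=t^{1/q_j}G_j(z)$;*

*(b) if $G_j(z)\le0$ for all $j\in I$, then $z=0$;*

*(c) some $z\in E$ satisfies $G_j(z)<0$ for all $j\in J$.*

**Proof.** Let $\mu$ be the number of levels. If $\mu=0$, then $E=\{0\}$ and $J=\emptyset$, and the result is trivial. Suppose that $\mu\ge1$, and write $t=\tau^\rho$.

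Since $\ell_j$ vanishes on $E_r$ for $r>q_j$,

$$t^{-1/q_j}\ell_j(\Lambda_tz)=\sum_{r\le q_j}\tau^{\rho/r-\rho/q_j}\ell_j(z_r).$$

This is a polynomial in $(\tau,z)$ whose value at $\tau=0$ is $\ell_j(z_{q_j})$.

Next, $q_j\nu_j(z_r)\ge r$. This is trivial for $r=1$, and it follows from $z_r\in W_{r-1}$ for $r\geq2$. By convexity, for each fixed $z$,

$$0\le h_j\Big(\sum_r\tau^{\rho/r}z_r\Big)\le\frac1\mu\sum_rh_j(\mu\tau^{\rho/r}z_r)=O(|\tau|^{\rho/q_j}).$$

The analytic function $h_j(\sum_r\tau^{\rho/r}z_r)$ therefore has vanishing $\tau$-derivatives of all orders below $\rho/q_j$ on $\{0\}\times E$. Its quotient by $\tau^{\rho/q_j}$ is thus analytic, which proves (5).

The value $H_j(z)$ of this quotient at $\tau=0$ is a Taylor coefficient in $\tau$, and it is a polynomial in $z$ by the chain rule. Moreover,

$$H_j(z)=\lim_{t\to0}t^{-1/q_j}h_j(\Lambda_tz).\tag{6}$$

This formula and the identity $\Lambda_t\Lambda_{t'}=\Lambda_{tt'}$ give (a).

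To prove (b), we first show that

$$H_j(z)=0\quad\Longrightarrow\quad q_j\nu_j(z_r)>r\ \text{ for all }r.\tag{7}$$

The zero set of $H_j$ is convex. If it contains $z$, it contains $[0,z]$ and hence the line $\mathbf Rz$. So it is a subspace. It is invariant under $\Lambda_2$, whose eigenspaces are the nonzero $E_r$, and so it contains the components $z_r$ of each of its elements. By (6), $H_j(z_r)=0$ means that $h_j(t^{1/r}z_r)=o(t^{1/q_j})$. This proves (7).

Suppose now that $z\ne0$ and $G_j(z)\le0$ for all $j\in I$. Let $r$ be the least index with $z_r\ne0$, and let $j\in I$.

- If $q_j<r$, then $z_{q_j}=0$, so $H_j(z)=0$ and (7) gives $q_j\nu_j(z_r)>r$. Also $\ell_j(z_r)=0$.
- If $q_j=r$, then $\ell_j(z_r)\le G_j(z)\le0$.
- If $q_j>r$, then $\ell_j(d^r)<0$ by (4).

The first case shows that $z_r\in W_r$. Together, the three cases show that $z_r+Md^r\in C_1\cap W_r=C_r$ for large $M$. Hence $z_r\in V_r\cap E_r=\{0\}$, a contradiction.

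For (c), define $z$ by taking $z_r$ to be the projection of $d^{r-1}$ onto $E_r$. If $j\in J$ and $r=q_j$, then $d^{r-1}-z_r\in V_r$, and so $\ell_j(z_r)=\ell_j(d^{r-1})<0$. Since $H_j(\epsilon z)=O(\epsilon^2)$, we have $G_j(\epsilon z)<0$ for all $j\in J$ and small $\epsilon>0$. ∎

Concretely, $H_j$ is the part of weighted degree $1/q_j$ in the Taylor series of $h_j$ on $E$, when the coordinates of $E_r$ have weight $1/r$. We call

$$(\mathcal M)\qquad\inf\{G_0(z)\mid z\in E,\ G_j(z)\le0,\ j\in J\}$$

the *model* of $(\mathcal P)$. By Theorem 3.1, it has an interior feasible solution and the unique optimal solution $0$.

## 4 Limiting Behavior of the Primal-Dual Weighted Central Path

In this section we use the model to find the exact orders of the slacks and multipliers and to characterize the dual limit.

Fix $w\in\mathbf R^p_{++}$. By Proposition 2.1(a) applied to $(\mathcal M)$, the function

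$$\Psi(z)\equiv G_0(z)-\sum_{j\in J}w_j\log(-G_j(z))$$

has a unique minimizer $z^w\in E$. (If $J=\emptyset$, then $z^w=0$ by Theorem 3.1(b).) With $\sigma_j\equiv w_j/|G_j(z^w)|$ for $j\in J$, we have

$$\nabla G_0(z^w)+\sum_{j\in J}\sigma_j\nabla G_j(z^w)=0.\tag{8}$$

We also define

$$\Phi(\xi)\equiv-\sum_{j\in B}w_j\log(-g_j(x^w+\xi)),\qquad\xi\in V.$$

If $u\in U$ and $\Phi(u)<\infty$, then $x^w+u\in O_B$ by (2). Thus $0$ is the unique minimizer of $\Phi$ on $U$.

**Theorem 4.1** *Suppose that (A1)–(A3) hold, and write $x(t)=x^w+u(t)+\Lambda_tz(t)$ with $u(t)\in U$ and $z(t)\in E$. Then:*

*(a) $u(t)\to0$ and $z(t)\to z^w$; in particular, $x(t)\to x^w$;*

*(b) for every $j\in J$,*

$$|g_j(x(t))|=t^{1/q_j}\Big(\frac{w_j}{\sigma_j}+O(t^{1/(2\rho)})\Big),\qquad s_j(t)=t^{1-1/q_j}\big(\sigma_j+O(t^{1/(2\rho)})\big);$$

*(c) $\big(f(x(t))-\operatorname{val}(\mathcal P)\big)/t\to G_0(z^w)=\sum_{j\in J}w_j/q_j$.*

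**Proof.** For $(\tau,u,z)\in\mathbf R\times U\times E$, let

$$F(\tau,u,z)\equiv\hat G_0(\tau,z)-\sum_{j\in J}w_j\log(-\hat G_j(\tau,z))+\Phi\Big(u+\sum_r\tau^{\rho/r}z_r\Big).\tag{9}$$

Take $\tau=t^{1/\rho}$. By (2) and (5), $tF(\tau,u,z)$ is the objective of $(\mathcal P(t))$ at $x^w+u+\Lambda_tz$, up to a term depending only on $t$. Hence $F(\tau,\cdot,\cdot)$ is convex and is minimized at $(u(t),z(t))$. On the other hand, $F(0,u,z)=\Psi(z)+\Phi(u)$ has the unique minimizer $(0,z^w)$.

The function $F$ is analytic near $(0,0,z^w)$. So, on every sufficiently small closed ball $\Omega$ centered at $(0,z^w)$,

$$F(\tau,u,z)=\Psi(z)+\Phi(u)+O(\tau)\quad\text{uniformly.}\tag{10}$$

For small $\tau$, the values of $F(\tau,\cdot,\cdot)$ on the boundary of $\Omega$ therefore exceed its value at the center. By convexity, $(u(t),z(t))\in\Omega$. This proves (a).

Applying (10) to $F(\tau,u(t),z(t))\le F(\tau,u(t),z^w)$ gives $\Psi(z(t))-\Psi(z^w)=O(\tau)$. Put $a_j\equiv G_j(z(t))/G_j(z^w)$, so that $a_j\to1$. By (8), $z^w$ minimizes the convex function $G_0+\sum_{j\in J}\sigma_jG_j$. Hence

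$$G_0(z(t))-G_0(z^w)\ge\sum_{j\in J}w_j(a_j-1),$$

and consequently

$$\sum_{j\in J}w_j(a_j-1-\log a_j)\le\Psi(z(t))-\Psi(z^w)=O(\tau).$$

It follows that $a_j=1+O(\tau^{1/2})$. Since $\hat G_j(\tau,z(t))=G_j(z(t))+O(\tau)$, statement (b) follows from (1), (2) and (5).

The limit in (c) follows from (a), (2) and (5) with $j=0$. Finally, by Theorem 3.1(a),

$$\Psi(\Lambda_\theta z^w)=\theta\,G_0(z^w)-\Big(\sum_{j\in J}w_j/q_j\Big)\log\theta+\text{constant}.$$

The derivative of this function vanishes at $\theta=1$, which gives the value of $G_0(z^w)$. ∎

We turn to the dual limit. For $s\in S$, the linear parts of $G_0$ and the $s_jG_j$, $j\in N$, cancel by (3) and Lemma 3.1(a). Thus

$$K_s(z)\equiv G_0(z)+\sum_{j\in N}s_jG_j(z)=H_0(z)+\sum_{j\in N}s_jH_j(z)\ge0.$$

Define

$$\psi_w(s)\equiv\inf\Big\{K_s(z)-\sum_{j\in T}w_j\log|G_j(z)|\ \Big|\ z\in E,\ G_T(z)<0\Big\}.\tag{11}$$

The function $\psi_w:S\to[-\infty,\infty)$ is concave, being an infimum of affine functions. It depends on $w$ only through $w_T$, and it is zero when $T=\emptyset$.

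**Theorem 4.2** *Suppose that (A1)–(A3) hold. Then $(y(t),s(t))$ converges to a point $(y^w,s^w)\in\operatorname{opt}(\mathcal D)$, where $s^w$ is the unique optimal solution of*

$$\max\Big\{\sum_{j\in N}w_j\log s_j+\psi_w(s)\ \Big|\ s\in S^0\Big\}.\tag{12}$$

*Its components are $s^w_j=\sigma_j$ for $j\in N$ and $s_j^w=0$ otherwise. Moreover,*

$$\sum_{j\in N}w_j\frac{s_j}{s_j^w}\le\sum_{j\in N}w_j+\sum_{j\in T}\frac{w_j}{q_j},\qquad\forall s\in S.\tag{13}$$

**Proof.** By (1), $s_B(t)=O(t)$. Together with Theorem 4.1(b) and Lemma 3.1(a), this shows that $s(t)$ tends to the vector $s^w$ with the stated components. By (1) and (A1), $y(t)$ converges as well, and the limit is a KKT multiplier at $x^w$. So $s^w\in S^0$.

Taking $z=z^w$ in (11) gives, for every $s\in S^0$,

$$\sum_{j\in N}w_j\log s_j+\psi_w(s)\le\sum_{j\in N}w_j\Big(\log s_j-\frac{s_j}{\sigma_j}\Big)+G_0(z^w)-\sum_{j\in T}w_j\log|G_j(z^w)|.$$

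The right-hand side has the unique maximizer $s^w$ on $S^0$. For $s=s^w$, the convex function minimized in (11) is stationary at $z^w$ by (8). The infimum is therefore attained at $z^w$, and the inequality becomes an equality. Hence $s^w$ is the unique solution of (12).

Inequality (13) is $K_s(z^w)\ge0$ combined with Theorem 4.1(c). ∎

The next example shows that $\psi_w$ cannot be omitted and that (13) is sharp.

**Example 4.1** Let $q\ge2$ be even, and consider

$$\inf\{x_1\mid -x_1\le0,\ \ x_2^q-x_1\le0,\ \ -x_2\le0\}.$$

Here $S=\{s\ge0\mid s_1+s_2=1,\ s_3=0\}$ and $(q_1,q_2,q_3)=(1,1,q)$. The problem is its own model. We have $K_s(z)=s_2z^q$, where $z$ on the right denotes the second coordinate, and so $\psi_w(s)=(w_3/q)\log s_2+\text{constant}$. Therefore

$$s^w=\frac{(w_1,\ w_2+w_3/q,\ 0)}{w_1+w_2+w_3/q},$$

which is never the $w$-center of $S$. Equality holds in (13) at $s=(1,0,0)$. Since $q$ is arbitrary, no fixed number of derivatives of the data at the solution determines the dual limit.

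We now determine when the conclusion of [12, Theorem 5.2] remains valid. For $s\in S$ and $\beta\in\mathbf R^T_{++}$, let

$$v_s(\beta)\equiv\inf\{K_s(z)\mid z\in E,\ G_T(z)\le-\beta\}.$$

This value is nonnegative, and it is finite by Theorem 3.1(a) and (c).

**Theorem 4.3** *Under (A1)–(A3), the following statements are equivalent:*

*(a) $s^w$ is the $w$-center of $S$ for every $w\in\mathbf R^p_{++}$;*

*(b) $\psi_w$ is constant on $S^0$ for every $w\in\mathbf R^p_{++}$;*

*(c) the function $v_s$ is the same for all $s\in S^0$.*

*They hold, in particular, if $T=\emptyset$ or if $g_j$ is affine for every $j\in N$.*

**Proof.** If $T=\emptyset$, then $\psi_w=v_s=0$ and all three statements hold. Assume that $T\ne\emptyset$.

[(b) ⇒ (a)] This follows from Theorem 4.2.

[(a) ⇒ (b)] Fix $w_T$ and $s\in S^0$. For $j\in N$, put $c_j\equiv-\ell_j(d^0)>0$ and choose $w_j=c_js_j$. By (3),

$$\sum_{j\in N}c_js'_j=\ell_0(d^0),\qquad\forall s'\in S.$$

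Since $s'=s$ maximizes $\sum_{j\in N}(w_j\log s'_j-c_js'_j)$, the point $s$ is the $w$-center of $S$. By (a), $s^w=s$, and so $|G_j(z^w)|=c_j$ for $j\in N$. Thus $K_{s'}(z^w)=G_0(z^w)-\ell_0(d^0)$ does not depend on $s'\in S$.

The infimum defining $\psi_w(s)$ is attained at $z^w$, so $\psi_w(s')\le\psi_w(s)$ for all $s'\in S$. As $s\in S^0$ was arbitrary and $\psi_w$ depends only on $w_T$, (b) follows.

[(b) ⇔ (c)] The function $\chi_s(\eta)\equiv v_s((e^{\eta_j})_{j\in T})$ is finite and nondecreasing on $\mathbf R^T$. It is convex, because $K_s$ is convex and the constraints $G_j(z)+e^{\eta_j}\le0$ are jointly convex. By (11), its conjugate satisfies

$$\chi_s^*(w_T)=-\psi_w(s),\qquad\forall w_T>0.$$

Hence (c) implies (b).

Conversely, assume (b). Since $\psi_w(s^w)$ is finite, the functions $\chi_s^*$, $s\in S^0$, are finite and equal on $\mathbf R^T_{++}$. They are $+\infty$ outside $\mathbf R^T_+$, because $\chi_s$ is nondecreasing. A closed convex function is determined by its values on the relative interior of its domain [13, Corollary 7.3.4], so these conjugates coincide. Then $\chi_s=\chi_s^{**}$ gives (c).

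Finally, if $g_j$ is affine for all $j\in N$, then $K_s=H_0$ and (c) holds. ∎

## 5 Rates of Convergence

In this section we estimate the distance from the path to its limit. Theorem 4.1 already shows that $x(t)$ is within $O(t^{1/Q})$ of $\operatorname{opt}(\mathcal P)$. To control the motion parallel to $\operatorname{opt}(\mathcal P)$, we need one more integer. Let

$$R(\xi)\equiv\Phi(\xi)-\Phi(0)-\nabla\Phi(0)^T\xi .$$

Since $0$ is the unique minimizer of $\Phi$ on $U$, the linear term vanishes on $U$, and $R$ has finite order along each nonzero $d\in U$. By Lemma 2.1(b), these orders are even and take finitely many values. Let $\kappa$ be the largest of them, with $\kappa=2$ if $U=\{0\}$. Unlike $Q$, this integer may depend on $w$.

**Theorem 5.1** *Suppose that (A1)–(A3) hold, and let*

$$\gamma\equiv\frac1Q\min\Big\{1,\frac2{\kappa-1}\Big\}.$$

*Then*

$$\|x(t)-x^w\|=O(t^\gamma),\qquad\|s(t)-s^w\|=O(t^{1/(2\rho)}),$$

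*and $\|y(t)-y^w\|=O(\|x(t)-x^w\|+\|s(t)-s^w\|)$.*

*For every $Q\in\{1,2,4,6,\dots\}$ and every even $\kappa\ge2$, there is a problem with these invariants for which $\|x(t)-x^w\|$ has exact order $t^\gamma$.*

We do not claim that the exponent $1/(2\rho)$ is optimal. The proof of the theorem rests on the following lemma.

**Lemma 5.1** *There is a constant $C$ such that, whenever $u\in U$ and $v\in V$ are sufficiently small and $u$ minimizes $R(\cdot+v)$ over $U$,*

$$\|u\|\le C\big(\|v\|+\|v\|^{2/(\kappa-1)}\big).$$

**Proof.** We may assume that $U\ne\{0\}$. Below, $c$ and $C$ denote positive constants that do not depend on $u$, $v$ or the unit vector $d\in U$.

We first show that

$$R(\lambda d)\ge c\lambda^\kappa\quad\text{for all small }\lambda>0.\tag{14}$$

Let $\pi_d$ be the Taylor polynomial of degree $\kappa$ of $\lambda\mapsto R(\lambda d)$. It is nonzero and continuous in $d$, so the norm of its coefficient vector is bounded away from zero. Equivalence of norms, applied to $\theta\mapsto\pi_d(\lambda\theta)$, gives $\max_{[0,\lambda]}|\pi_d|\ge c\lambda^\kappa$ for $\lambda\le1$. The Taylor remainder is uniformly $O(\lambda^{\kappa+1})$, and $R(\lambda d)$ is nonnegative and nondecreasing for $\lambda\ge0$. This proves (14).

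As $\nabla^2R(0)$ is positive semidefinite, there is a linear map $L:V\to U$ such that $v'\equiv v+Lv$ satisfies $d^T\nabla^2R(0)v'=0$ for all $d\in U$. (Take for $Lv$ the least-norm minimizer over $U$ of the quadratic form of $\nabla^2R(0)$ evaluated at $\cdot+v$.) Consequently,

$$|d^T\nabla R(v')|\le C\|v\|^2.\tag{15}$$

Write $u-Lv=\lambda d$ with $\lambda\ge0$ and $\|d\|=1$. Then $u+v=v'+\lambda d$, and minimality gives $R(v'+\lambda d)\le R(v')$.

The function $\varphi(\xi)\equiv d^T\nabla^2R(\xi)d$ is nonnegative and has uniformly bounded second derivatives near $0$. Hence

$$\varphi(\xi)-2\varphi(\xi+v')+\varphi(\xi+2v')\le C\|v\|^2.$$

Dropping the nonnegative third term yields a variant of Glaeser's inequality:

$$\varphi(\xi+v')\ge\tfrac12\varphi(\xi)-C\|v\|^2.\tag{16}$$

By Taylor's formula, (15) and (16),

$$\begin{aligned}
0\ \ge\ R(v'+\lambda d)-R(v')&=\lambda\,d^T\nabla R(v')+\int_0^\lambda(\lambda-\theta)\varphi(\theta d+v')\,d\theta\\
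&\ge\tfrac12R(\lambda d)-C(\lambda+\lambda^2)\|v\|^2 .
\end{aligned}$$

With (14), this gives $\lambda^{\kappa-1}\le C\|v\|^2$. The lemma follows from $\|u\|\le\|Lv\|+\lambda$. ∎

**Proof of Theorem 5.1:** Put $v(t)\equiv\Lambda_tz(t)$, so that $v(t)=O(t^{1/Q})$. By (9), $u(t)$ minimizes $\Phi(\cdot+v(t))$ over $U$, and hence it minimizes $R(\cdot+v(t))$ over $U$. Lemma 5.1 gives the estimate for $x(t)$.

For $j\in N$, the estimate for $s_j(t)$ is Theorem 4.1(b). For $j\notin N$ we have $s_j(t)=O(t^{1/2})$. The estimate for $y(t)$ follows from (1) and (A1). Sharpness is shown by Example 5.1. ∎

**Example 5.1** Let $Q$ be one or even, let $\kappa\ge4$ be even, and put $c(u)\equiv1+u/2+u^2$ and $M\equiv4^\kappa$. In the variables $(u,v)\in\mathbf R^2$, minimize $v^Q$ subject to

$$g_1\equiv-v\le0,\qquad g_2\equiv u^\kappa+c(u)v^2+Mv^4-1\le0.$$

The Hessian of $g_2$ has nonnegative diagonal entries, and its determinant is at least

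$$4v^2\big[c(u)-c'(u)^2+3M\kappa(\kappa-1)u^{\kappa-2}\big].$$

Now $c-(c')^2=3/4-3u/2-3u^2$ is positive for $|u|\le1/4$ and is at least $-9u^2$ otherwise. So the bracket is nonnegative, and $g_2$ is convex.

The optimal set is $[-1,1]\times\{0\}$, and $x^w=0$. The only level is $q_1=Q$, and $R$ has order $\kappa$ along $U$. By Theorem 4.1(b), $v(t)$ has exact order $t^{1/Q}$. Stationarity with respect to $u$ reads

$$\kappa u(t)^{\kappa-1}+\big(\tfrac12+2u(t)\big)v(t)^2=0.$$

Hence $|u(t)|$ has exact order $t^{2/(Q(\kappa-1))}=t^\gamma$. For $\kappa=2$, the problem $\inf\{v^Q\mid -v\le0\}$ gives the exact order $t^{1/Q}$.

For polynomial data, the invariants can be bounded in terms of the degree.

**Theorem 5.2** *Suppose that (A1)–(A3) hold and that $f,g_1,\dots,g_p$ are polynomials of degree at most $\delta$, where $\delta\ge2$ is even. Suppose that at most $k$ of them are not affine, and let $a\equiv\min\{n-m,k\}$. Then*

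$$\|x(t)-x^w\|=O\big(t^{1/\delta^{a}}\big),\qquad \|(x(t),y(t),s(t))-(x^w,y^w,s^w)\|=O\big(t^{1/\delta^{n-m}}\big).$$

*The first exponent is best possible for every $(n,m,k,\delta)$. The second is best possible for every $(n,m,\delta)$ when $k$ is unrestricted.*

**Proof.** By Lemma 3.1(c), each level $r\ge2$ has the form $q_j\nu$. Here $2\le\nu\le\delta$, the function $g_j$ with $j\in I$ is not affine, and $q_j$ is one or a smaller level. Start from $Q$ and repeat this factorization until $1$ is reached. If this takes $i$ steps, then $Q\le\delta^i$. The steps involve $i$ distinct levels and $i$ distinct non-affine functions indexed by $I$. In particular, $i\le\dim E$ and $i\le a$.

Next we bound $\kappa$. For $0\ne d\in U$ and $j\in B$, let

$$\alpha_j(\lambda)\equiv1+g_j(x^w+\lambda d)/|g_j(x^w)|.$$

These convex polynomials vanish at $0$, and they are not all identically zero. We have

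$$R(\lambda d)=\sum_{j\in B}w_j\Big(\big[-\log(1-\alpha_j(\lambda))-\alpha_j(\lambda)\big]+\big[\alpha_j(\lambda)-\alpha_j'(0)\lambda\big]\Big),$$

where every bracket is nonnegative. If some $\alpha_j'(0)\ne0$, the order of $R$ along $d$ is $2$. Otherwise some $\alpha_j$ is not affine, and the order is at most $\delta$. Thus $\kappa\le\delta$, and $\kappa>2$ requires both $U\ne\{0\}$ and a non-affine function indexed by $B$.

If $\kappa=2$, then $1/\gamma=Q\le\delta^a$. If $\kappa>2$, then $i+1\le a$ and $1/\gamma\le Q\delta\le\delta^a$. The first estimate now follows from Theorem 5.1.

For the second estimate it suffices to bound $s(t)-s^w$. If $N=\emptyset$, then $s^w=0$ and $s(t)=O(t^{1/2})$, which is enough. If $N\ne\emptyset$, then $1$ is a level, so at most $n-m-1$ levels exceed $1$. Adjoin these levels in increasing order. By the factorization above, each one multiplies the least common multiple by at most $\delta$. Hence $2\rho\le2\delta^{n-m-1}\le\delta^{n-m}$, and Theorem 5.1 applies.

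For sharpness we use a chain of inequalities of the kind familiar from error bounds [2]. For $a\ge1$, consider

$$\inf\{x_1^\delta\mid x_{i+1}^\delta-x_i\le0\ \ (1\le i<a),\ \ -x_a\le0\}.$$

This problem has $a$ non-affine functions, an interior feasible solution, and the unique optimal solution $0$. The substitution $x_i=t^{1/\delta^i}\xi_i$ turns $(\mathcal P(t))$ into a problem equivalent to $(\mathcal P(1))$. Hence $x_a(t)=t^{1/\delta^a}x_a(1)$, with $x_a(1)>0$.

To obtain the prescribed dimensions, add $n-m-a$ nonnegative variables with unit cost and $m$ variables fixed at zero by equality constraints. For $a=0$, these added variables alone give exact order $t$. ∎

For quadratic data the model gives more. The following result is an analogue, for quadratic constraints, of the analyticity in $\sqrt t$ proved by Stoer and Wechs [16] for linear complementarity problems.

**Corollary 5.1** *In the setting of Theorem 5.2, let $\delta=2$. Then $Q=2^i$ for some $i\le a$, and $\tau\mapsto(x(\tau^Q),y(\tau^Q),s(\tau^Q))$ extends analytically to $\tau=0$.*

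**Proof.** By the preceding proof, all levels are powers of two, $\rho=Q\le2^a$ and $\kappa=2$. The Hessian of $F(0,\cdot,\cdot)$ at $(0,z^w)$ is block diagonal, and its $U$-block is positive definite because $\kappa=2$. For $d\in E$,

$$d^T\nabla^2\Psi(z^w)d=d^T\nabla^2G_0\,d+\sum_{j\in J}\Big(\sigma_j\,d^T\nabla^2G_j\,d+\frac{\sigma_j^2}{w_j}\big(\nabla G_j(z^w)^Td\big)^2\Big).$$

Suppose that this vanishes. The $G_j$ are convex of degree at most two, so by (8) all of them are constant on the line $z^w+\mathbf Rd$. Uniqueness of $z^w$ then gives $d=0$.

The Hessian is therefore nonsingular. By the analytic implicit function theorem applied to $\nabla_{(u,z)}F=0$, the functions $u(\tau^Q)$ and $z(\tau^Q)$ extend analytically to $\tau=0$. The same then holds for $x(\tau^Q)$ and, by (1) and (5), for $s(\tau^Q)$ and $y(\tau^Q)$. ∎

## References

[1] S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

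[2] J. M. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM Journal on Optimization*, 24:498–527, 2014.

[3] T. Champion. Tubularity and asymptotic convergence of penalty trajectories in convex programming. *SIAM Journal on Optimization*, 13:212–227, 2002.

[4] R. Cominetti. Nonlinear averages and convergence of penalty trajectories in convex programming. In *Ill-posed Variational Problems and Regularization Techniques*, pages 65–78. Springer, 1999.

[5] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Mathematical Programming*, 103:487–514, 2005.

[6] *Error bound for convex inequality systems via error-bound residual functions.* Preprint, arXiv:2612.36997, 2026.

[7] L. M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization*, 51:207–233, 2002.

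[8] M. Halická, E. de Klerk, and C. Roos. Limiting behavior of the central path in semidefinite optimization. *Optimization Methods and Software*, 20:99–113, 2005.

[9] G. P. McCormick and C. Witzgall. Logarithmic SUMT limits in convex programming. *Mathematical Programming*, 90:113–145, 2001.

[10] L. McLinden. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific Journal of Mathematics*, 88:101–161, 1980.

[11] R. D. C. Monteiro and T. Tsuchiya. Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem. *Mathematics of Operations Research*, 21:793–814, 1996.

[12] R. D. C. Monteiro and F. Zhou. On the existence and convergence of the central path for convex programming and some duality results. *Computational Optimization and Applications*, 10:51–77, 1998.

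[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana University Mathematics Journal*, 40:1267–1275, 1991.

[15] G. Sporre and A. Forsgren. Characterization of the limit point of the central path in semidefinite programming. Report TRITA-MAT-02-OS12, Royal Institute of Technology, Stockholm, 2002.

[16] J. Stoer and M. Wechs. Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity. *Mathematical Programming*, 83:407–423, 1998.

[17] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12, 1994.

[18] S. J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Mathematics of Operations Research*, 27:585–613, 2002.
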